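# How Local Must a Faithful Explanation Be? Two Outputs Can Force a Doubly Exponentially Small Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

LIME and GLIME replace a model by a linear surrogate near an input, and leave the size of the neighborhood to the user. We study how small it may have to be when the model is 1-Lipschitz and the surrogate must be accurate to $\varepsilon r$ at every point of a ball of radius $r$. For one output, a classical argument finds such a ball of radius $\exp(-O(\varepsilon^{-2}))$ in any dimension. We prove that for two or more outputs and any fixed number $d\ge2$ of features, the worst-case radius is $\exp(-\varepsilon^{-d+o(1)})$ as $\varepsilon\to0$. The lower bound is a smooth two-output model on which every linear explanation fails, at every input and every larger radius up to 1. Unregularized GLIME, with an intercept and uniform sampling on the ball, attains the exponent in the infinite-sample limit. With $d$ outputs and $d$ large, even a small absolute constant accuracy can force a radius below $\exp(-\exp(cd^{1/5}))$. Hence the double exponential in Hytönen and Naor's bound for affine approximation of Lipschitz maps cannot be removed.

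## 1 Introduction

How far must one zoom in before a model looks linear? Does the answer depend on the number of features? Does it matter whether we explain one class score or compare two?

Local surrogate methods such as LIME [14] assume that a small enough neighborhood makes a linear explanation faithful. Tan, Tian and Li [15] traced LIME's poor fidelity to samples that are not local. Their GLIME framework lets the user pick a local sampling distribution. They evaluate it on $\ell_1$, $\ell_2$ and $\ell_\infty$ neighborhoods and advise matching the distribution to the desired radius. This leaves open whether any faithful explanation exists at a usable radius.

We study this question for Lipschitz models, with fidelity required throughout the neighborhood. It then coincides with the affine approximation problem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1]. The best general guarantee is a radius doubly exponentially small in the dimension [8]. To our knowledge, earlier examples forced only a single exponential [7, 10], and it was open which behavior is correct.

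Our contributions are the following.

- We construct a model with two outputs whose infidelity is at least $cT^{-1/d}/\log^3T$ at every input and every radius in $[e^{-T},1]$ (Theorem 4.1). This is impossible with one output once $d\ge3$ and $T$ is large.
- We prove an upper bound that matches up to powers of $\log T$, for any number of outputs. GLIME achieves it up to a factor $O(\sqrt d)$ (Theorem 3.2). The exponent is the same for every norm on the inputs (Corollary 4.3).
- We show that with $d$ outputs a double exponential persists at constant accuracy (Theorem 4.4).

## 2 Preliminary

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The closed Euclidean ball with center $x$ and radius $r$ is $B_x(r)$, and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. A *model* is a 1-Lipschitz map $f:\mathbb R^d\to\mathbb R^m$, and $\nabla f$ is its Jacobian. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. They never depend on $d$ or $m$.

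### 2.2 GLIME and its local fidelity

Given an input $x$ and a sampling distribution $\mathcal P$, GLIME fits a surrogate $g$ by minimizing $\mathbb E_{z\sim\mathcal P}|f(z)-g(z)|^2$. Here $g$ is affine, $\mathcal P$ is uniform on $B_x(r)$, and there is no regularization.

The *infidelity* of $g$ on $B_x(r)$ is $r^{-1}\sup_{B_x(r)}|f-g|$. The best value available to any linear explanation is

$$\alpha_f(x,r)=\frac1r\inf_{g\text{ affine}}\ \sup_{z\in B_x(r)}|f(z)-g(z)|.$$

The constant surrogate $f(x)$ shows that $\alpha_f\le1$. The infidelity that can be guaranteed at some radius of at least $e^{-T}$ is

$$\varepsilon_{d,m}(T)=\sup_f\ \inf\{\alpha_f(x,r):\ B_x(r)\subset B_0(1),\ r\ge e^{-T}\}.$$

### 2.3 The known guarantee is doubly exponential

Let $X,Y$ be normed spaces with $\dim X=d$. Define $r^{X\to Y}(\varepsilon)$ as the supremum of all $\rho$ with the following property: every 1-Lipschitz map from the unit ball of $X$ to $Y$ is within $\varepsilon r$ of an affine map on some sub-ball of radius $r\ge\rho$. For Euclidean spaces, $r(\varepsilon)\le e^{-T}$ if $\varepsilon<\varepsilon_{d,m}(T)$, and $r(\varepsilon)\ge e^{-T}$ if $\varepsilon>\varepsilon_{d,m}(T)$.

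For uniformly convex $Y$ and $\varepsilon\le1/2$, Hytönen and Naor [8] proved

$$r^{X\to Y}(\varepsilon)\ge\exp\big(-\varepsilon^{-c(Y)d}\big).\tag{1}$$

## 3 Radii at which faithful explanations exist

### 3.1 One output admits a dimension-free radius

The next statement makes the maximal-slope argument of [1] explicit. We include it for comparison.

**Proposition 3.1.** *For all $d\ge1$ and $T\ge3$, we have $\varepsilon_{d,1}(T)\le4T^{-1/2}$ and $\varepsilon_{d,2}(T)\le C(\log T)^{-1/2}$.*

The second bound treats the two outputs one after the other and loses an exponential. Section 4 shows that such a loss is unavoidable.

### 3.2 GLIME is faithful at most inputs at a suitable radius

**Theorem 3.2.** *Let $d\ge2$, $m\ge1$, $T\ge3$ and $\delta\in(0,1)$. Every model has a radius $r\in[e^{-T},1]$ such that*

$$\alpha_f(x,r)\le C(\delta T)^{-1/d}\log^2T$$

*for all but a $\delta$ fraction of the inputs $x\in B_0(1)$. At those inputs, the infidelity of GLIME is at most $1+\sqrt{d+3}$ times this bound. Moreover, $\varepsilon_{d,m}(T)\le CT^{-1/d}\log^2T$.*

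## 4 Several outputs force a doubly exponentially small radius

### 4.1 Two outputs already give the worst exponent

**Theorem 4.1.** *For all $d\ge2$ and $T\ge3$, there is a smooth model $f:\mathbb R^d\to\mathbb R^2$ such that*

$$\alpha_f(x,r)\ge\frac{c\,T^{-1/d}}{\log^3T}\qquad\text{for all }x\in\mathbb R^d,\ r\in[e^{-T},1].$$

The model satisfies $|f|\le1/4$. Placing its range around the center of the probability simplex turns it into a three-class classifier. A binary classifier has one free output and falls under Proposition 3.1.

**Corollary 4.2.** *For all $d,m\ge2$ and $T\ge3$,*

$$c\,T^{-1/d}\log^{-3}T\le\varepsilon_{d,m}(T)\le C\,T^{-1/d}\log^2T.$$

Three choices of parameters show what this means.

- With $T=e^d$, accuracy $c/d^3$ can force a radius below $\exp(-e^d)$. So (1) cannot be improved to $\exp(-\mathrm{poly}(d/\varepsilon))$, even for $Y=\mathbb R^2$.
- With $T=\varepsilon^{-d/2}$, the bound (1) is sharp for Euclidean spaces with $d,m\ge2$, up to the value of $c(Y)$, whenever $\varepsilon\le cd^{-7}$.
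- With $d\ge\log T$, we get $\varepsilon_{d,2}(T)\ge c/\log^3T$. Together with Proposition 3.1, the best dimension-free radius for two outputs is $\exp(-\exp(\varepsilon^{-\Theta(1)}))$ as $\varepsilon\to0$.

### 4.2 The shape of the neighborhood does not change the exponent

**Corollary 4.3.** *Fix a normed space $X$ of dimension $d\ge2$, such as $\ell_1^d$, $\ell_2^d$ or $\ell_\infty^d$. For Euclidean $Y=\mathbb R^m$ with $m\ge2$,*

$$r^{X\to Y}(\varepsilon)=\exp\big(-\varepsilon^{-d+o(1)}\big)\qquad(\varepsilon\to0),$$

*uniformly in $m$. The inequality "$\le$" holds for every normed space $Y$ of dimension at least 2.*

### 4.3 A double exponential persists at constant accuracy

By Proposition 3.1, two outputs at a fixed accuracy admit a dimension-free radius. This fails when the number of outputs grows.

**Theorem 4.4.** *There are absolute constants $\varepsilon_0,c>0$ and $d_0$ such that, for every $d\ge d_0$, some smooth model $f:\mathbb R^d\to\mathbb R^d$ satisfies*

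$$\alpha_f(x,r)\ge\varepsilon_0\qquad\text{for all }x\in\mathbb R^d,\ r\in\big[\exp(-\exp(cd^{1/5})),\,1\big].$$

## 5 Related work

**Locality of explanations.** Laugel et al. [9] showed empirically that fidelity depends on how locality is defined. Garreau and von Luxburg [4] analyzed LIME's bandwidth, and Han et al. [6] showed that no one method is best across all neighborhoods. Burger [2] observed that average agreement can hide errors in parts of a neighborhood. Our lower bounds apply to every method that returns a linear surrogate.

**Affine approximation.** The modulus $r^{X\to Y}$ originates in [1]. Guarantees were obtained by Li and Naor [10], Hytönen, Li and Naor [7], and Hytönen and Naor [8]. The proof of Theorem 3.2 follows the Littlewood–Paley and heat-flow approach of [3, 7, 8], with a Sobolev-type estimate to identify the exponent. The main new results are Theorems 4.1 and 4.4.

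**Tools.** Perturbations that are wide along a subspace and thin across it appear in the examples of Preiss and Tišer [13] on Fréchet derivatives of vector-valued maps; see also [11]. We borrow that idea. Controlling an operator norm by a trace exponential and the Golden–Thompson inequality [5, 16] is standard in matrix concentration [12].

## 6 Conclusion

Under a Lipschitz assumption alone, a uniformly faithful explanation of two scores may require radius $\exp(-\varepsilon^{-d+o(1)})$. No choice of explainer or input norm improves this exponent, and GLIME attains it.

Three gaps remain. We have not determined the logarithmic factors in Corollary 4.2. At constant accuracy, $\log\log(1/r)$ lies between $cd^{1/5}$ and $Cd$. We also do not know the dimension-free radius for a fixed number $m\ge3$ of outputs.

## A More discussions

### A.1 Scope of the results

Our fidelity is uniform over the neighborhood, whereas the experiments in [15] use sampled points. For root-mean-square error and fixed $d$, Dorronsoro's theorem [3] gives the rate $T^{-1/2}$ for any number of outputs. Our examples are worst-case models with very large second derivatives. We make no claim that trained networks behave like them.

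### A.2 Why a second output matters

We add one layer of bumps per scale. A layer must reach every ball of radius $R$ bump widths while barely increasing a potential that controls the Jacobian.

With two outputs, stretching in one direction can be paid for by compression in another. A bump can then pass its cost to the rim of a thin disc of radius $L$, where the cost is only $L^{-2}$. Disjoint discs can have a center near every point as long as $L^2\le(cR)^d$. This allows about $(cR)^d$ layers.

Compression becomes unavailable when the second singular value is small. The trace exponential gives that singular value so little weight that a bump in its direction is then cheap anyway.

## B Proofs

### B.1 Proof of Proposition 3.1

**One output.** We prove the bound for all $T>0$. It is trivial for $T<16$. Otherwise put $\varepsilon=2T^{-1/2}\le1/2$, $t_j=4^{-j-1}$ and $\rho_j=\frac12+\sum_{i<j}t_i<1$.

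Let $S_j\in[0,1]$ be the largest slope of $f$ between points of $B_0(\rho_j)$ at distance at least $t_j$. Some $j\le2/\varepsilon^2$ has $S_{j+1}-S_j\le\varepsilon^2/2$. Subdividing a maximizing segment gives points $x\pm te\in B_0(\rho_j)$ with $|e|=1$, $t\in[t_j/2,t_j]$ and $f(x\pm te)=a\pm tS_j$ for some $a$.

Let $r=\varepsilon t$ and $|z|\le r$. The point $x+z$ lies in $B_0(\rho_{j+1})$, at distance at least $t_{j+1}$ from both endpoints. Also $|z\pm te|\le t\pm z\cdot e+r^2/(2t)$. Comparing with each endpoint gives

$$|f(x+z)-a-S_{j+1}\,z\cdot e|\le t(S_{j+1}-S_j)+\frac{r^2}{2t}\le\varepsilon r.$$

Finally, $r\ge\varepsilon4^{-j}/8\ge e^{-4/\varepsilon^2}=e^{-T}$.

**Two outputs.** Find a ball of radius $r_1\ge e^{-T/2}$ on which $f_1$ has error at most $6T^{-1/2}r_1$. Inside it, find a ball of radius $r\ge T^{-1/4}r_1$ on which $f_2$ has error at most $8r/\sqrt{\log T}$. The error for $f_1$ there is at most $6T^{-1/4}r$. ∎

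### B.2 Proof of Theorem 3.2

Since $\alpha_f\le1$, we may assume $T\ge4^d$. Multiply $f-f(0)$ by a 1-Lipschitz cutoff with values in $[0,1]$, equal to 1 on $B_0(2)$ and 0 outside $B_0(3)$. The result $F$ is 4-Lipschitz, and $\int\|\nabla F\|_F^2\le16d\,3^d\omega_d$.

**Choosing the radius.** Let $P_\sigma$ be convolution with $\mathcal N(0,\sigma^2I)$. Put $\sigma_j=T^{-3j}$ and $N=\lfloor T/(3\log T)\rfloor\ge T/(6\log T)$. Plancherel's theorem and the inequality $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$ give

$$\sum_{j<N}\int\|\nabla(P_{\sigma_{j+1}}-P_{\sigma_j})F\|_F^2\le\int\|\nabla F\|_F^2.$$

Choose the $j$ with the smallest summand. Set $u=(P_{\sigma_{j+1}}-P_{\sigma_j})F$ and $r=\sigma_j/T\in[e^{-T},1/T]$.

We have $|F-P_{\sigma_{j+1}}F|\le4\sqrt d\,\sigma_{j+1}\le4r/T$. The second directional derivatives of $P_{\sigma_j}F$ are bounded by $4/\sigma_j$. Hence $F-u$ is within $6r/T$ of an affine map on every ball of radius $r$.

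**Bounding the oscillation of $u$.** Define

$$a(x)^2=\frac1{\omega_dr^d}\int_{B_x(2r)}\|\nabla u\|_F^2,\qquad s^d=\frac{16d\,6^d}{\delta N}.$$

By Fubini's theorem and Markov's inequality, $a(x)^2\le s^d$ outside a $\delta$ fraction of $B_0(1)$. Fix such an $x$. We have $1/T\le s\le C(\log T/(\delta T))^{1/d}$, so we may assume $s<1$.

Let $\bar u(y,t)$ be the average of $u$ on $B_y(t)$. For $y\in B_x(r)$ and $t\le r$, the derivatives of $\bar u$ in $t$ and in $y$ are bounded by the average of $\|\nabla u\|$ on $B_y(t)$. That average is at most $\min\{8,(sr/t)^{d/2}\}$. Since $d\ge2$,

$$|u(y)-\bar u(x,r)|\le8sr+\int_{sr}^r\frac{sr}t\,dt+sr\le(9+\log T)sr.$$

Thus $\alpha_f(x,r)\le6/T+(9+\log T)s$, which is the first claim.

For the bound on $\varepsilon_{d,m}$, take $\delta=1/2$. Since $(1-r)^d>1/2$, some good $x$ has $B_x(r)\subset B_0(1)$.

**The GLIME surrogate.** With $z$ uniform on $B_0(r)$, the surrogate is

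$$\Pi f(x+y)=\mathbb E\big[(1+(d+2)r^{-2}\,y\cdot z)f(x+z)\big].$$

For $|y|\le r$, the kernel has $L^2$ norm at most $\sqrt{d+3}$. As $\Pi$ fixes every affine $g$, we get $\sup|f-\Pi f|\le(1+\sqrt{d+3})\sup|f-g|$ on $B_x(r)$. ∎

### B.3 Thin sets can be packed densely

For a subspace $V$, let $P_V$ be its orthogonal projection and put

$$\mathcal C_V=\{v:\ |P_Vv|\le12L,\ |P_{V^\perp}v|\le12\}.$$

**Lemma B.1.** *Let $J,L\ge1$, $k\le d$ and $R=150(JL^k)^{1/d}$. Assign a set $E_x\subset\mathbb R^d$ to each $x\in\mathbb R^d$. Suppose that for every $x_0$ there are at most $J$ subspaces $V$ of dimension $k$ with this property: whenever $y\in B_{x_0}(R)$ and $x+E_x$ meets $y+E_y$, the vector $y-x$ lies in one of the sets $\mathcal C_V$.*

*Then some $R$-separated set $\mathcal N$ meets every ball of radius $2R$ and has pairwise disjoint sets $x+E_x$, $x\in\mathcal N$.*

*Proof.* By Zorn's lemma, take $\mathcal N$ maximal subject to separation and disjointness. Suppose it misses $B_{x_0}(2R)$. Then every $y\in B_{x_0}(R)$ is excluded by the disjointness requirement. So the sets $x+\mathcal C_V$, $x\in\mathcal N$, cover $B_{x_0}(R)$.

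Fix $V$, and note that $\omega_k\omega_{d-k}\le2^{d/2}\omega_d$. Consider the $x\in\mathcal N$ for which $x+\mathcal C_V$ meets $B_{x_0}(R)$. The open balls of radius $R/2$ around them are disjoint. They lie in a cylinder with radius $12L+2R$ along $V$ and $2R$ across $V$. So there are at most $2^{d/2}4^d(1+6L/R)^k$ such points.

Each of these sets covers at most a fraction $2^{d/2}\min\{1,12L/R\}^k(12/R)^{d-k}$ of $B_{x_0}(R)$. Since $(1+6L/R)\min\{1,12L/R\}\le18L/R$, the total fraction covered is at most $J(144/R)^dL^k<1$. This is a contradiction. ∎

### B.4 Layers can be stacked across scales

Fix an absolute constant $C_*\ge1$, large enough for the bumps in B.5 and B.7. An *$R$-layer* is a smooth map $u:\mathbb R^n\to\mathbb R^m$ with $|u|\le C_*$ and $\mathrm{Lip}(\nabla u)\le C_*$, such that every ball of radius $2R$ contains a point $x$ with

$$|u(x+2e)-2u(x+e)+u(x)|\ge1/3\quad\text{for some }|e|\le2.\tag{2}$$

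**Lemma B.2.** *Let $4\le R\le L^2/3$, $0<\mu\le1/5$ and $0<\eta\le1/(2C_*)$. Let $\Psi$ be a function on $m\times n$ matrices such that $\Psi(0)\le\mu$, and such that $\Psi(A)\le1$ implies $\|A\|\le1$. Suppose that every smooth $F$ with $\sup\Psi(\nabla F)\le1$ and $\mathrm{Lip}(\nabla F)\le L^{-4}$ admits an $R$-layer $u$ with*

$$\sup\Psi(\nabla F+\eta\nabla u)\le\sup\Psi(\nabla F)+\mu.\tag{3}$$

*Then for some $M\le2\log L$ there are smooth models $f:\mathbb R^n\to\mathbb R^m$ and $\tilde f:\mathbb R^{nM}\to\mathbb R^{mM}$ with $|f|\le2C_*\eta$ and*

$$\alpha_f(x,r)\ge\frac{c\eta}{MR},\qquad\alpha_{\tilde f}(x,r)\ge\frac{c\eta}R$$

*at all inputs and all $r\in[e^{-1/\mu},1]$.*

*Proof.* Put $\theta=1/(100C_*)$, $t_k=\theta^k$ and $N=\lfloor1/\mu\rfloor-1$. Let $M$ be the least integer with $\theta^M\le L^{-4}$. For each $0\le j<M$ we build

$$F_j(x)=\eta\sum_{\substack{0\le k<NM\\k\equiv j\ (\mathrm{mod}\ M)}}t_k\,u_k(x/t_k)$$

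one term at a time. Let $F$ be the sum of the terms before index $k$. The gradient of $x\mapsto F(t_kx)/t_k$ has Lipschitz constant at most $C_*\eta\sum_{i\ge1}\theta^{iM}\le L^{-4}$. So the hypothesis supplies the layer $u_k$. The potential never exceeds $(N+1)\mu\le1$, and each $F_j$ is 1-Lipschitz. Define the models

$$f=\frac1M\sum_jF_j,\qquad\tilde f(x^0,\dots,x^{M-1})=(F_j(x^j))_j.$$

Given $r$, let $k$ be the least index with $3Rt_k\le r$. Then $t_k\ge\theta r/(3R)$. Also $k<NM$, because

$$3Rt_{NM-1}\le L^{2-4(N-1)}\le L^{14-4/\mu}\le e^{-1/\mu}.$$

Every ball of radius $r$ in $\mathbb R^n$ contains a triple from (2) for $u_k$, scaled by $t_k$. On this triple, $t_ku_k(\cdot/t_k)$ has second difference at least $t_k/3$.

A term with index $l\ne k$ has second difference at most $4C_*t_k\theta^{|l-k|}$. This follows from $\mathrm{Lip}(\nabla u_l)\le C_*$ for $l<k$, and from $|u_l|\le C_*$ for $l>k$. These terms total at most $t_k/6$.

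Therefore both $Mf$ and $F_{k\bmod M}$ have second difference at least $\eta t_k/6$ on the triple. Every affine map errs by at least $\eta t_k/24$ at one of the three points. For $\tilde f$, apply this while varying only the input block $k\bmod M$. ∎

### B.5 Proof of Theorem 4.1

**Two standard tools.** Let $b=1$ on $[0,2]$, $b=0$ on $[3,\infty)$, and

$$b(t)=\frac{e^{-1/(3-t)}}{e^{-1/(3-t)}+e^{-1/(t-2)}}\qquad(2<t<3).$$

This function is smooth, and $|b'|\le Cb\log^2(e/b)$ where $b>0$. Consequently,

$$(b')^2\le Cb,\qquad|b'|\le Cp^2(b+e^{-p})\quad\text{for all }p\ge1.\tag{4}$$

In any dimension write $\chi(v)=b(|v|)$. Its gradient and Hessian are bounded by absolute constants. In dimension zero, $\chi=1$.

For symmetric matrices, the Golden–Thompson inequality [5, 16] states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$. Weyl's inequality shows that $\operatorname{tr}e^U$ is monotone in the semidefinite order $\preceq$. In particular,

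$$\operatorname{tr}e^U\le e^{\|U-V\|}\operatorname{tr}e^V.\tag{5}$$

**The potential.** We may assume that $T$ exceeds a large absolute constant, since smaller values follow by decreasing $c$. Put $L=\sqrt{2T}$, $p=4\log L$ and $\eta=c_2/p^2$, with $c_2$ chosen below. For $A\in\mathbb R^{2\times d}$ define

$$\Psi(A)=\operatorname{tr}\exp\big(p(AA^\top-I)\big).$$

Suppose $\Psi(A)\le1$. In suitable orthonormal coordinates, $A$ has rows $s_1e_1^\top$ and $s_2e_2^\top$ with $1\ge s_1\ge s_2\ge0$. Let $w_i=e^{p(s_i^2-1)}$, so that $w_2\le w_1\le1$. We claim that if $H$ has rows $H_1,H_2$ and $\|H\|\le1/(3p)$, then

$$\Psi(A+H)-\Psi(A)\le2p(w_1s_1H_{11}+w_2s_2H_{22})+26p^2\big(w_1|H_1|^2+w_1H_{21}^2+w_2|H_2|^2\big).\tag{6}$$

Indeed, $\Delta=AH^\top+HA^\top+HH^\top$ satisfies $\|p\Delta\|\le1$, so $e^{p\Delta}\preceq I+p\Delta+p^2\Delta^2$. Golden–Thompson bounds the left side of (6) by

$$p\sum_iw_i\Delta_{ii}+p^2\Big(\sum_iw_i\Delta_{ii}^2+2w_1\Delta_{12}^2\Big).$$

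Now (6) follows from $\Delta_{ii}=2s_iH_{ii}+|H_i|^2$, $|\Delta_{ii}|\le3|H_i|$ and $|\Delta_{12}|\le|H_{21}|+2|H_1|$.

**A planar sink.** For $1\le S\le L$ and $(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$, set

$$\psi=(1+|y|^2)^{1/p-1},\qquad\gamma=\chi(y/S)\chi(z),\qquad q=-\psi\gamma\,y.$$

The map $q$ and its first two derivatives are bounded by absolute constants. On its support, $(1+|y|^2)\psi\le(10L^2)^{1/p}\le e$. Direct differentiation gives $\operatorname{div}(\psi y)\ge2\psi/p$.

The derivative of $\chi(y/S)$ is supported where $2S\le|y|\le3S$, and there $\psi\le e/(4S^2)$. Using also $|\nabla\gamma|^2\le C\gamma$ from (4), we obtain

$$\operatorname{div}_yq\le-\frac2p\psi\gamma+\frac C{S^2},\qquad\|\nabla q\|_F^2\le C(1+|y|^2)\psi^2\gamma\le C\psi\gamma.$$

Hence, for an absolute constant $c_1>0$,

$$\operatorname{div}_yq+\frac{c_1}p\|\nabla q\|_F^2\le\frac C{S^2}.\tag{7}$$

We take $c_2=c_1/37$.

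**A cheap bump at every Jacobian.** For parameters $\Lambda\ge1$ and $S$, define

$$h_A(x)=\big(\Lambda^{-1}q_1(Dx),\ q_2(Dx)\big),\qquad D=\operatorname{diag}(\Lambda^{-1},1,\dots,1).$$

This map and its first two derivatives are bounded by absolute constants. Its second difference on $0,e_2,2e_2$ has norm $2(2^{1/p-1}-5^{1/p-1})\ge1/3$. The matrix $H=\eta\nabla h_A$ satisfies $\|H\|\le1/(3p)$, and

$$H_{11}=\frac{\eta\,\partial_1q_1}{\Lambda^2},\quad H_{22}=\eta\,\partial_2q_2,\quad|H_1|^2+H_{21}^2\le\frac{\eta^2\|\nabla q\|_F^2}{\Lambda^2},\quad|H_2|\le\eta\|\nabla q\|_F.$$

We now choose $\Lambda$ and $S$ so that

$$\Psi(A+\eta\nabla h_A)\le\Psi(A)+L^{-2}\quad\text{everywhere},\tag{8}$$

and so that $h_A$ is supported in $E(A)=\{A^\top v+z:\ |v|\le5L,\ |z|\le5\}$. Note that $w_i>2L^{-2}$ implies $s_i>1/\sqrt2$.

*Case 1: $w_2>2L^{-2}$.* Take $\Lambda^2=w_1s_1/(w_2s_2)\in[1,L^2]$ and $S=L/\Lambda$. Then $w_1\le\Lambda^2w_2$. By (6) and (7), the increase of $\Psi$ is at most

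$$2p\eta\,w_2s_2\big(\operatorname{div}_yq+37p\eta\|\nabla q\|_F^2\big)\le\frac{Cp\eta\,w_2s_2}{S^2}=\frac{Cp\eta\,w_1s_1}{L^2}\le L^{-2}.$$

On the support, $|(x_1,x_2)|\le3L$ and the remaining coordinates have norm at most 3. So the support lies in $E(A)$.

*Case 2: $w_2\le2L^{-2}$.* Take $S=1$. Take $\Lambda=L$ if $w_1>2L^{-2}$, and $\Lambda=1$ otherwise. Both $w_1/\Lambda^2$ and $w_2$ are at most $2L^{-2}$. By (6), the increase is at most $C(p\eta+p^2\eta^2)L^{-2}\le L^{-2}$.

If $\Lambda=1$, the support lies in $B_0(5)$. If $\Lambda=L$, it lies within distance 5 of the segment $[-3Le_1,3Le_1]$, and $s_1>1/\sqrt2$. In both cases it lies in $E(A)$.

**Assembling a layer.** Let $F$ be as in Lemma B.2. Write $A(x)=\nabla F(x)$, $E_x=E(A(x))$ and $R=150L^{2/d}\le150L$.

Suppose that $y\in B_{x_0}(R)$ and that $x+E_x$ meets $y+E_y$. Then $x$ and $y$ are within $161L$ of $x_0$. So $A(x)$ and $A(y)$ are within $1/(5L)$ of $A(x_0)$. It follows that

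$$y-x=A(x_0)^\top v+z,\qquad|v|\le10L,\ |z|\le12.$$

Lemma B.1 therefore applies with $J=1$, $k=2$ and a plane $V$ containing the row space of $A(x_0)$. Put

$$u=\sum_{x\in\mathcal N}h_{A(x)}(\cdot-x).$$

The sum is locally finite. The sets $x+E_x$ are disjoint, and each contains both its bump's support and $B_x(5)$. Hence $u$ is an $R$-layer.

On $x+E_x$ we have $\|\nabla F-A(x)\|\le6L^{-3}$. By (5) and (8),

$$\Psi(\nabla F+\eta\nabla u)\le e^{24pL^{-3}}\big(\Psi(A(x))+L^{-2}\big)\le\Psi(A(x))+2L^{-2}.$$

Outside these sets, $\nabla u=0$. Thus (3) holds with $\mu=2L^{-2}=1/T$, and $\Psi(0)=2L^{-4}\le\mu$.

Lemma B.2 gives a model with $|f|\le1/4$ and

$$\alpha_f(x,r)\ge\frac{c\eta}{MR}\ge\frac c{L^{2/d}\log^3L}$$

for all $x$ and all $r\in[e^{-T},1]$. Substituting $L=\sqrt{2T}$ finishes the proof. ∎

### B.6 Proof of Corollary 4.2 and Corollary 4.3

Corollary 4.2 follows from Theorems 3.2 and 4.1 by padding the outputs with zeros. For fixed $d$, it gives $\varepsilon_{d,m}(T)=T^{-1/d+o(1)}$ uniformly in $m\ge2$.

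By John's theorem, we may assume $|x|\le\|x\|_X\le\sqrt d\,|x|$. The model of Theorem 4.1 is then 1-Lipschitz on $X$. An $X$-ball of radius $r$ contains a Euclidean ball of radius $r/\sqrt d$. So for $\sqrt d\,e^{-T}\le r\le1$, the lower bound on infidelity loses only a factor $\sqrt d$.

If $\dim Y\ge2$, any plane in $Y$ is $\sqrt2$-isomorphic to the Euclidean plane and is the range of a projection of norm at most 2. Passing to $Y$ therefore costs only an absolute factor.

Conversely, a 1-Lipschitz map from the unit ball of $X$ to $\mathbb R^m$ is $\sqrt d$-Lipschitz on $B_0(1/\sqrt d)$. Extend it from that ball by nearest-point projection, rescale, and apply Theorem 3.2. This gives a Euclidean sub-ball of radius $r\ge e^{-T}/\sqrt d$ with error at most $C\sqrt d\,rT^{-1/d}\log^2T$. That sub-ball contains an $X$-ball of radius $r$. Solving both bounds for $T$ proves Corollary 4.3. ∎

### B.7 Proof of Theorem 4.4

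Here the bumps have constant height. Each is paid for by slightly compressing many directions whose singular values are nearly equal.

Choose, in this order, a small absolute constant $\eta\le1/(2C_*)$, a large absolute integer $K$, and any sufficiently large integer $p$. The constants $C$ below do not depend on these choices. Put $n=p^4$, $L=e^p$ and $\beta=4Kp^3$. For $A\in\mathbb R^{(n+1)\times n}$ and $G=A^\top A$, define

$$\Phi(A)=\operatorname{tr}e^{p(G-I)},\qquad\Psi(A)=\Phi(A)+(\operatorname{tr}G-\beta)_+.$$

Suppose $\Psi(A)\le1$. Work in an eigenbasis of $G$, with eigenvalues $\lambda_i\in[0,1]$.

**Choosing the directions.** If $\operatorname{tr}G\le\beta-1$, let $\mathcal I=\emptyset$.

Otherwise, eigenvalues below $1/p$ contribute at most $p^3$ to the trace. So some interval of length $1/p$ in $[1/p,1]$ contains eigenvalues with sum at least $Kp^2$. Let $\mathcal I$ be a minimal set of their indices with

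$$\kappa:=\sum_{i\in\mathcal I}\lambda_i\ge Kp^2.$$

Then $|\mathcal I|\le Kp^3+1$.

Split $x=y+z+\xi$. The component $y$ uses the indices in $\mathcal I$, the component $z$ uses the other indices with $\lambda_i\le1/2$, and $\xi$ uses the rest. Let $P_y,P_z$ be the corresponding projections. At most $2\beta+2$ eigenvalues exceed $1/2$. So the span $V_A$ of the $y$ and $\xi$ directions has dimension at most $10Kp^3<n/2$.

**The bump.** Take a unit vector $\nu$ orthogonal to the range of $A$, and set

$$\gamma=\chi(y/p)\chi(z)\chi(\xi/L),\qquad h_A=\gamma\,\big(\nu-\eta^{-1}p^{-2}Ay\big).$$

For $p\ge3/\eta$, the map $h_A$ and its first two derivatives are bounded by absolute constants. It satisfies (2) at the origin, with $e$ a $z$-direction of length $3/2$. It is supported in

$$E(A)=\{v+v':\ v\in V_A,\ |v|\le5L,\ |v'|\le5\}.$$

Write $\gamma_y,\gamma_z,\gamma_\xi$ for the three components of $\nabla\gamma$. By (4),

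$$|\gamma_y|^2\le C\gamma/p^2,\quad|\gamma_y|\le Cp(\gamma+e^{-p}),\quad|\gamma_z|^2\le C\gamma,\quad|\gamma_\xi|\le Ce^{-p}.\tag{9}$$

On the support, put $a=\eta\nu-p^{-2}Ay$ and $\zeta=p^{-2}Gy$. Then $|a|\le2\eta$ and $|\zeta|\le3/p$. We have

$$H:=\eta\nabla h_A=a\,\nabla\gamma^\top-p^{-2}\gamma AP_y,$$

$$\Delta:=(A+H)^\top(A+H)-G=-\zeta\nabla\gamma^\top-\nabla\gamma\,\zeta^\top-2p^{-2}\gamma GP_y+H^\top H,$$

$$H^\top H\preceq24\eta^2\big(\gamma_y\gamma_y^\top+\gamma_z\gamma_z^\top+\gamma_\xi\gamma_\xi^\top\big)+2p^{-4}\gamma GP_y.$$

**Bounding the trace.** If $\mathcal I=\emptyset$, then $\operatorname{tr}\Delta=\eta^2|\nabla\gamma|^2\le1$, so the new trace is at most $\beta$. Otherwise, (9) gives

$$\operatorname{tr}\Delta\le C(\gamma+e^{-p})-p^{-2}\kappa\gamma\le Ce^{-p}$$

for large $K$. In both cases, the second term of $\Psi$ increases by at most $Ce^{-p}$.

**Bounding $\Phi$.** Cauchy–Schwarz gives

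$$-\zeta\gamma_z^\top-\gamma_z\zeta^\top\preceq\tfrac18P_z+8|\gamma_z|^2\zeta\zeta^\top.$$

For small $\eta$, also $24\eta^2\gamma_z\gamma_z^\top\preceq\frac18P_z$. Therefore

$$G+\Delta\preceq G+\tfrac14P_z-p^{-2}\gamma GP_y+Z+Ce^{-p}I,\tag{10}$$

where

$$Z=-\zeta\gamma_y^\top-\gamma_y\zeta^\top+24\eta^2\gamma_y\gamma_y^\top+8|\gamma_z|^2\zeta\zeta^\top.$$

The matrix $Z$ acts only on the $y$ directions and has rank at most 2. By (9), $\|Z\|\le C\min\{p^{-2},\gamma+e^{-p}\}$.

The right side of (10) is block diagonal. Its last term multiplies the trace exponential by $\exp(Cpe^{-p})$. Apart from this factor, the $\xi$ block is unchanged, and the $z$ block contributes at most $ne^{-p/4}$.

For the $y$ block, if present, let $w_i=e^{p(\lambda_i-1)}$ and $\bar w=\max_{i\in\mathcal I}w_i\le1$. Then $w_i\ge\bar w/e$ on $\mathcal I$. By Golden–Thompson and $\|pZ\|\le1$, this block contributes at most

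$$\sum_{i\in\mathcal I}w_ie^{-\gamma\lambda_i/p}+4p\bar w\|Z\|\le\sum_{i\in\mathcal I}w_i-\frac{\bar w\gamma\kappa}{2ep}+Cp\bar w(\gamma+e^{-p})\le\sum_{i\in\mathcal I}w_i+Cpe^{-p}.$$

The last step uses $\kappa\ge Kp^2$ with $K$ large. Combining the estimates, for large $p$,

$$\Psi(A+\eta\nabla h_A)\le\Psi(A)+e^{-p/5}\quad\text{everywhere}.\tag{11}$$

**Assembling a layer.** Let $F$ be as in Lemma B.2. Partition $\mathbb R^n$ into a grid of cubes of side $100L$. Let $A_x$ be the value of $\nabla F$ at the center of the cube containing $x$, and let $E_x=E(A_x)$.

We apply Lemma B.1 with $J=4^n$ and $k=20Kp^3$. Its radius is

$$R=150\,(4^nL^k)^{1/n}=600e^{20K},$$

which is an absolute constant.

To check the hypothesis, suppose that $y\in B_{x_0}(R)$ and that $x+E_x$ meets $y+E_y$. Then $x,y\in B_{x_0}(13L)$, and this ball meets at most $2^n$ cubes. Also $y-x\in\mathcal C_V$ for any $k$-dimensional $V\supset V_{A_x}+V_{A_y}$. One subspace for each pair of cubes therefore suffices.

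As before, $u=\sum_{x\in\mathcal N}h_{A_x}(\cdot-x)$ is an $R$-layer. On $x+E_x$ we have $\|\nabla F-A_x\|\le56p^2L^{-3}$. By (5) and (11), replacing $A_x$ with $\nabla F$ increases $\Psi(A_x+\eta\nabla u)$ by at most $C(n+p)p^2L^{-3}\le e^{-p/5}$. Thus (3) holds with $\mu=2e^{-p/5}$, and $\Psi(0)=ne^{-p}\le\mu$.

Lemma B.2 gives $M\le2p$ and a smooth model $\tilde f:\mathbb R^{nM}\to\mathbb R^{(n+1)M}$ with

$$\alpha_{\tilde f}(x,r)\ge\varepsilon_0:=c\eta/R$$

for all $x$ and all $r\in[\exp(-e^{p/5}/2),1]$.

Given a large $d$, take the largest $p$ with $2p(p^4+1)\le d$, so that $p\ge cd^{1/5}$. Adding unused inputs and zero outputs gives a model $\mathbb R^d\to\mathbb R^d$ with the same lower bound. ∎
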